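# The number of balls needed for convergence in distribution of sets of ε-optimal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferger characterised epi-convergence in distribution of normal integrands by the joint convergence of their infima over $m$ closed balls, for all $m$. We ask how large $m$ must be if only the optimal solutions are to converge. If the carrier space is doubling and the limit has at most $k$ minimizers, then $m=k+1$ is enough. So two balls suffice for a unique minimizer. The reason is that the distribution of a random closed set with at most $k$ points is determined by the hitting probabilities of unions of $k$ balls. Both numbers are optimal for the maximum norm in every dimension $d\ge2$. We also find the exact numbers on the line and show that at least $kd/(d+1)$ Euclidean balls are needed. No bound exists for convex solution sets. Moreover, convergence of the solutions under all continuous perturbations forces epi-convergence up to additive constants.

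## 1 Introduction

Let $(E,\rho)$ be a metric space whose closed bounded subsets are compact. By Vaughan [19], every locally compact second countable Hausdorff space carries such a metric. A *ball* always means a closed ball $\overline B(x,r)$ with $r>0$, and $B(x,r)$ denotes the corresponding open ball.

We write $\mathcal F$ for the family of closed subsets of $E$, and $\mathcal M(K)$ and $\mathcal H(K)$ for the families of those which miss and hit $K$. The sets $\mathcal M(K)$ with $K$ compact generate the *upper Fell topology* $\tau_{uF}$. Adding the sets $\mathcal H(G)$ with $G$ open gives the *Fell topology* $\tau_F$.

Let $S$ be the space of lower semicontinuous functions $f:E\to[-\infty,\infty]$, and put $I_K(f):=\inf_K f$. The *epi-topology* $\tau_e$ is generated by the sets $\{I_K>t\}$ and $\{I_G<t\}$, with $K$ compact, $G$ open and $t$ real. Both $(\mathcal F,\tau_F)$ and $(S,\tau_e)$ are compact and metrisable, see [3, 12]. Their random elements are the *random closed sets* and the *normal integrands*. The set of $\epsilon$-optimal solutions of $f$ is
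$$A(f,\epsilon):=\{x\in E: f(x)\le I_E(f)+\epsilon\},\qquad \operatorname{Argmin}(f):=A(f,0).$$
In any of these topologies, $X_\alpha\xrightarrow{\mathcal D}X$ means that $\limsup_\alpha\mathbb P(X_\alpha\in\mathbf F)\le\mathbb P(X\in\mathbf F)$ for all closed $\mathbf F$. The index $\alpha$ runs through a directed set, and the probability space may depend on $\alpha$.

Fix a countable dense set $E_0\subseteq E$ and a dense set $D\subseteq(0,\infty)$. For random closed sets $C_\alpha,C$ and normal integrands $Z_\alpha,Z$ consider the conditions
$$\mathbb P\Big(C_\alpha\cap\bigcup_{j=1}^m\overline B(x_j,r_j)=\emptyset\Big)\to\mathbb P\Big(C\cap\bigcup_{j=1}^m\overline B(x_j,r_j)=\emptyset\Big),\tag{H$_m$}$$
$$\mathbb P\big(I_{\overline B(x_j,r_j)}(Z_\alpha)>r_j+a_j,\ j\le m\big)\to\mathbb P\big(I_{\overline B(x_j,r_j)}(Z)>r_j+a_j,\ j\le m\big).\tag{I$_m$}$$
They are required for all $x_j\in E_0$, $r_j\in D$ and $a_j\in\mathbb Q$. Repetitions are allowed, so they become stronger as $m$ grows. We start from three results of Ferger.

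**(F1)** For a suitable countable $D$ depending on the limit, $C_\alpha\xrightarrow{\mathcal D}C$ in $(\mathcal F,\tau_F)$ if and only if (H$_m$) holds for all $m$. Likewise, $Z_\alpha\xrightarrow{\mathcal D}Z$ in $(S,\tau_e)$ if and only if (I$_m$) holds for all $m$ [8, Theorems 1 and 3].

**(F2)** The sets $A(Z,\epsilon)$ are random closed sets. If $Z_\alpha\xrightarrow{\mathcal D}Z$ in $(S,\tau_e)$ and the random variables $\epsilon_\alpha\ge0$ tend in probability to a constant $\epsilon$, then $A(Z_\alpha,\epsilon_\alpha)\xrightarrow{\mathcal D}A(Z,\epsilon)$ in $(\mathcal F,\tau_{uF})$ [8, Corollary 2, Theorem 5 and Remark 3].

**(F3)** If $C_\alpha\xrightarrow{\mathcal D}C$ in $(\mathcal F,\tau_{uF})$ and $(\xi_\alpha)$ is an asymptotically tight net of measurable selections of the $C_\alpha$, then
$$\limsup_\alpha\mathbb P(\xi_\alpha\in F)\le\mathbb P(C\cap F\ne\emptyset)\quad\text{for all }F\in\mathcal F.$$
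This is written $\xi_\alpha\xrightarrow{\mathcal D}C$. If $C\subseteq\{\xi\}$ almost surely, it gives $\xi_\alpha\xrightarrow{\mathcal D}\xi$ [7, Corollary 4].

To reach the conclusion of (F2) by way of (F1), one has to check joint distributions of every order. How many balls does that conclusion need?

For $k\ge1$ let $m_k^{\rm arg}$ be the least $m$ such that (I$_m$) implies $\operatorname{Argmin}(Z_\alpha)\xrightarrow{\mathcal D}\operatorname{Argmin}(Z)$ in $(\mathcal F,\tau_{uF})$ whenever $Z$ almost surely has at most $k$ minimizers. Similarly, let $m_k^{\rm set}$ be the least $m$ such that (H$_m$) implies $C_\alpha\xrightarrow{\mathcal D}C$ in $(\mathcal F,\tau_F)$ whenever $|C|\le k$ almost surely. Only the limits are restricted, and the $Z_\alpha$ and $C_\alpha$ are arbitrary.

We call $E$ *doubling* if for some $N$ every ball of radius $r\le1$ can be covered by $N$ sets of diameter at most $r$. Closed subsets of finite-dimensional normed spaces are doubling, and so are compact Riemannian manifolds. Our main results are the following. They hold for every choice of $E_0$ and $D$.

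| Carrier space | $m_k^{\rm set}$ | $m_k^{\rm arg}$ |
|---|---|---|
| any doubling space | $\le k$ | $\le k+1$ |
| $\mathbb R^d$, maximum norm, $d\ge2$ | $k$ | $k+1$ |
| $\mathbb R$ | $\lfloor k/2\rfloor+1$ | $\lfloor k/2\rfloor+2$ |
| $\mathbb R^d$, Euclidean norm | $\ge kd/(d+1)$ | $\ge kd/(d+1)$ |
| $\mathbb R^d$, Euclidean norm, $d\ge k$ | $k$ | $k$ or $k+1$ |

Section 2 contains the upper bounds for random closed sets, including one for polyhedra and other semialgebraic sets. In Section 3 they are carried over to $\epsilon$-optimal solutions at the cost of one more ball. The lower bounds are proved in Section 4. Section 5 describes two situations in which no fixed number of balls is enough. Three technical lemmas are deferred to the appendix.

## 2 Convergence to random closed sets with at most $k$ points

Write $C\sim_mC'$ if $\mathbb P(C\cap U=\emptyset)=\mathbb P(C'\cap U=\emptyset)$ for every union $U$ of at most $m$ balls. By inclusion–exclusion, the hitting indicators of any $m$ balls then have the same joint distribution for $C$ and $C'$. If $C\sim_mC'$ for all $m$, then $C\overset{\mathcal D}=C'$ by (F1).

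We call $C$ *$m$-determined* if every random closed set $C'$ with $C'\sim_mC$ has the distribution of $C$.

**Theorem 1.** *If $E$ is doubling and $|C|\le k$ almost surely, then $C$ is $k$-determined.*

*Proof.* Let $C'\sim_kC$. For $j\le k$ and all balls $B_1,\dots,B_j$ we have
$$\mathbb P(C\text{ hits each of }B_1,\dots,B_j)=\mathbb P(C'\text{ hits each of }B_1,\dots,B_j).\tag{1}$$

We first show that $\mathbb E|C'|^k<\infty$. For $r\le1$ choose a maximal set $\{x_i\}$ of points with mutual distances greater than $r$. It is countable, and the balls $\overline B(x_i,r)$ cover $E$. By the doubling property each point lies in at most $N$ of them. Let $n_r(F)$ be the number of indices $i$ for which $F$ hits $\overline B(x_i,r)$. Expanding the $k$-th power and using (1), we get
$$\mathbb E\,n_r(C')^k=\mathbb E\,n_r(C)^k\le(Nk)^k.$$
Since $\liminf_{r\downarrow0}n_r(F)\ge|F|$, Fatou's lemma gives $\mathbb E|C'|^k\le(Nk)^k$.

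Consequently, for $j\le k$, the moment measures
$$\beta_j(\cdot):=\mathbb E|C^j\cap\cdot\,|,\qquad\beta_j'(\cdot):=\mathbb E|(C')^j\cap\cdot\,|$$
are finite Borel measures on $E^j$. We claim that they agree. With the maximum metric, $E^j$ is doubling, and its balls of radius $r$ are the products $\mathbf B=B_1\times\dots\times B_j$ of balls of radius $r$.

For a finite set $F$ let $\operatorname{sep}(F)$ be the least distance between two of its points, with $\operatorname{sep}(F)=\infty$ if $|F|\le1$. The difference
$$|F^j\cap\mathbf B|-1\{F\text{ hits each of }B_1,\dots,B_j\}$$
lies between $0$ and $|F^j\cap\mathbf B|$, and it vanishes if $\operatorname{sep}(F)>2r$. So (1) yields $|\beta_j(\mathbf B)-\beta_j'(\mathbf B)|\le\gamma_r(\mathbf B)$, where
$$\gamma_r(\cdot):=\mathbb E\big[|C^j\cap\cdot\,|;\ \operatorname{sep}(C)\le2r\big]+\mathbb E\big[|(C')^j\cap\cdot\,|;\ \operatorname{sep}(C')\le2r\big].$$
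By dominated convergence $\gamma_r(E^j)\to0$ as $r\downarrow0$. Lemma 2 in the appendix now shows that $\beta_j=\beta_j'$.

Finally, let $K$ be compact, and put $n:=|C\cap K|$ and $n':=|C'\cap K|$. Since $\beta_j(K^j)=\beta_j'(K^j)$, these variables have the same first $k$ moments. The polynomial $p(z):=\prod_{i=1}^k(1-z/i)$ equals $1$ at $0$ and vanishes at $1,\dots,k$. Hence
$$\mathbb P(n=0)=\mathbb E\,p(n)=\mathbb E\,p(n')=\mathbb P(n'=0)+\mathbb E[p(n');\ n'>k].\tag{2}$$
If $K$ is a ball, the two probabilities in (2) are equal. Since $(-1)^kp(z)>0$ for $z>k$, it follows that $n'\le k$ almost surely. Letting the ball increase to $E$ gives $|C'|\le k$ almost surely. So the last term of (2) vanishes for every compact $K$. Thus $C\sim_mC'$ for all $m$, and $C\overset{\mathcal D}=C'$. ∎

**Corollary 1.** *If $C$ is $m$-determined, then* (H$_m$) *implies $C_\alpha\xrightarrow{\mathcal D}C$ in $(\mathcal F,\tau_F)$. In particular, $m_k^{\rm set}\le k$ in every doubling space.*

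*Proof.* By compactness, every subnet has a further subnet which converges in distribution to some $C'$. Lemma 1 in the appendix gives $C'\sim_mC$, so $C'\overset{\mathcal D}=C$. ∎

On the line, one interval can locate two points at once, and the bound improves.

**Proposition 2.** *If $E=\mathbb R$ and $|C|\le k$ almost surely, then $C$ is $(\lfloor k/2\rfloor+1)$-determined.*

*Proof.* Put $m:=\lfloor k/2\rfloor+1$, so that $k\le2m-1$, and let $C'\sim_mC$. Every non-degenerate interval is an increasing union of balls. So $C$ and $C'$ miss any union of $m$ such intervals with equal probability.

Partition $\mathbb R$ into consecutive non-degenerate intervals $J_1,\dots,J_L$. For $F\in\mathcal F$ put $\pi(F):=\{i:F\cap J_i\neq\emptyset\}$ and $y_i:=1\{i\notin\pi(F)\}$. Define
$$g_{aa}:=1-y_a,\qquad g_{ab}:=(1-y_a)\,y_{a+1}\cdots y_{b-1}\,(1-y_b)\quad(a<b).$$
Thus $g_{ab}$ indicates that $a$ and $b$ are neighbouring elements of $\pi(F)$. Each of these functions is a linear combination of indicators that $F$ misses a possibly empty interval formed by consecutive cells. Hence a product of at most $m$ of them has the same expectation for $C$ and $C'$.

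If $a_1<b_1<\dots<a_m<b_m$, then $g_{a_1b_1}\cdots g_{a_mb_m}$ vanishes almost surely for $C$, and therefore also for $C'$. This shows that $|\pi(C')|\le2m-1$ almost surely.

For $W=\{w_1<\dots<w_j\}$ with $j\le2m-1$, put $G_W:=g_{w_1w_2}g_{w_3w_4}\cdots$, where the last factor is $g_{w_jw_j}$ if $j$ is odd. This product has at most $m$ factors. It equals $1$ if $\pi(F)=W$, and it vanishes unless $\pi(F)\supseteq W$. Downward induction on $|W|$ therefore gives $\mathbb P(\pi(C)=W)=\mathbb P(\pi(C')=W)$ for all $W$. Every finite union of balls is a union of cells of such a partition, so $C\overset{\mathcal D}=C'$. ∎

Many infinite random sets are also determined by a bounded number of balls.

**Proposition 3.** *Let $E$ be arbitrary and let $C$ take its values in a family $\mathbf C\subseteq\mathcal F$. Suppose that for any $m$ balls at least one of the $2^m$ hit-or-miss patterns is realised by no member of $\mathbf C$. Then $C$ is $m$-determined.*

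*Proof.* Let $C'\sim_mC$. Fix balls $B_1,\dots,B_n$ and put $y_i:=1\{F\cap B_i=\emptyset\}$. For each set $J$ of $m$ indices, some pattern $(e_i)_{i\in J}$ of $(y_i)_{i\in J}$ has probability zero for $F=C$, hence also for $F=C'$. So $\prod_{i\in J}(y_i-1+e_i)=0$ almost surely in both cases.

This relation expresses $\prod_{i\in J}y_i$ by monomials of lower degree. Using such relations repeatedly, we find one polynomial of degree less than $m$ which almost surely equals $y_1\cdots y_n$ in both cases. Taking expectations gives $C\sim_nC'$. ∎

In $\mathbb R^d$ with the Euclidean or the maximum norm, the hypothesis holds for some $m$ whenever $\mathbf C$ is a semialgebraic family. Indeed, hitting a ball is then a semialgebraic relation, and such relations have finite Vapnik–Chervonenkis dimension [10]. Examples are polyhedra with boundedly many facets and unions of boundedly many rectangles. The degree reduction in the proof is the one in Smolensky's proof of Sauer's lemma [16].

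The uniqueness theorems of Rényi [14] and Mönch [11], extended by Herriger [9], use the hitting probabilities of a whole ring of sets. The convergence criteria of Norberg [13], Salinetti and Wets [15] and Ferger [8] likewise put no bound on the number of pieces of a test set. For the Poisson process no fixed number of intervals suffices, see Szász [18]. Theorem 1 supplies such a bound when the cardinality is bounded, and the bound does not depend on the dimension. The case $k=1$ contains the known fact that balls determine measures on doubling spaces. Artstein and Shapira [2] study a related question with different data, namely $m$ points sampled from the random set.

## 3 Convergence of $\epsilon$-optimal solutions

For normal integrands write $Z\sim_mZ'$ if
$$\mathbb P(I_{B_j}(Z)>t_j,\ j\le m)=\mathbb P(I_{B_j}(Z')>t_j,\ j\le m)$$
for all balls $B_j$ and all real $t_j$. Since repetitions are allowed, this says that $(I_{B_1},\dots,I_{B_m})$ has the same distribution on $[-\infty,\infty]^m$ for $Z$ and $Z'$.

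**Theorem 4.** *Let $\epsilon\ge0$ be a constant and suppose that $A(Z,\epsilon)$ is $m$-determined. If* (I$_{m+1}$) *holds and $\epsilon_\alpha\to\epsilon$ in probability, then*
$$A(Z_\alpha,\epsilon_\alpha)\xrightarrow{\mathcal D}A(Z,\epsilon)\quad\text{in }(\mathcal F,\tau_{uF}).\tag{3}$$

*Proof.* It is enough to show that every subnet has a further subnet along which (3) holds. By compactness of $S$ we may therefore assume that $Z_\alpha\xrightarrow{\mathcal D}Z'$ in $(S,\tau_e)$ for some $Z'$. Lemma 1 gives $Z'\sim_{m+1}Z$.

Let $U=B_1\cup\dots\cup B_m$ be a union of balls. Take $B_{m+1}=\overline B(x,R)$ and let $R\to\infty$. Since $I_U=\min_{j\le m}I_{B_j}$ and $I_{B_{m+1}}\downarrow I_E$, the pair $(I_U,I_E)$ has the same distribution for $Z$ and $Z'$. Every $f\in S$ attains its infimum on $U$, so
$$A(f,\epsilon)\cap U\ne\emptyset\iff I_U(f)\le I_E(f)+\epsilon.$$
Hence $A(Z',\epsilon)\sim_mA(Z,\epsilon)$, and these two sets have the same distribution. Now (3) follows from (F2), applied with limit $Z'$. ∎

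Combining this with Theorem 1 and (F3) gives the argmin theorem announced in the introduction.

**Corollary 2.** *Let $E$ be doubling and let $Z$ almost surely have at most $k$ minimizers. Assume* (I$_{k+1}$)*, and let $\epsilon_\alpha\to0$ in probability. Then*
$$A(Z_\alpha,\epsilon_\alpha)\xrightarrow{\mathcal D}\operatorname{Argmin}(Z)\quad\text{in }(\mathcal F,\tau_{uF}).$$
*Every asymptotically tight net of measurable selections $\xi_\alpha\in A(Z_\alpha,\epsilon_\alpha)$ satisfies $\xi_\alpha\xrightarrow{\mathcal D}\operatorname{Argmin}(Z)$. In particular, if $Z$ has a unique minimizer $\xi$, then* (I$_2$) *implies $\xi_\alpha\xrightarrow{\mathcal D}\xi$.*

On the line, Proposition 2 allows us to replace $k+1$ by $\lfloor k/2\rfloor+2$. Proposition 3 gives a bound when $A(Z,\epsilon)$ ranges over a semialgebraic family.

Comparing the infimum over a set with the global infimum is a classical device, see van der Vaart and Wellner [20, Lemma 3.2.1] and, for non-unique minimizers, Ferger [6]. There the set runs through all closed or all compact sets, which include unions of arbitrarily many balls. Corollary 2 uses $k+1$ single balls from a countable family if $D$ is countable. Its hypothesis does not imply that $(Z_\alpha)$ epi-converges in distribution, as Remark 1 below shows.

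## 4 Lower bounds

All our counterexamples are constant sequences $C_\alpha=C'$ or $Z_\alpha=Z'$. If $C'\sim_mC$ or $Z'\sim_mZ$, they satisfy (H$_m$) or (I$_m$) for every $E_0$ and $D$.

We record a simple way of passing from sets to integrands.

**($*$)** Let $C\sim_mC'$ be non-empty random closed sets with different distributions. After exchanging them if necessary, there is a compact set which $C'$ hits with greater probability than $C$. Let $Z$ and $Z'$ be $0$ on $C$ and $C'$, respectively, and $\infty$ elsewhere. Then $Z\sim_mZ'$, but the constant sequence $\operatorname{Argmin}(Z')=C'$ does not converge in distribution to $\operatorname{Argmin}(Z)=C$ in $(\mathcal F,\tau_{uF})$.

The next construction gains the additional ball of Theorem 4.

**Proposition 5.** *Let $m\ge0$, and let $C,C'$ be random non-empty subsets of a finite set $Y\subseteq E$, with $|C|\le k$ and $C\sim_mC'$. Suppose that $\mathbb P(C'\supseteq W)>\mathbb P(C\supseteq W)$ for some $W\subseteq Y$. Then $m_k^{\rm set}\ge m+1$ and $m_k^{\rm arg}\ge m+2$.*

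*Proof.* The first inequality is clear. Write $Y=\{y_1,\dots,y_L\}$. For $F\subseteq Y$ and $J\subseteq\{1,\dots,L\}$ define $f_{F,J}\in S$ as follows: it equals $-l$ at $y_l$ for $l\in J$, it equals $0$ at the remaining points of $F$, and it equals $\infty$ elsewhere.

Let $J$ be uniformly distributed and independent of $(C,C')$. Put
$$(Z,Z'):=\begin{cases}(f_{C,J},\,f_{C',J})&\text{if }|J|\text{ is even},\\ (f_{C',J},\,f_{C,J})&\text{if }|J|\text{ is odd}.\end{cases}$$
If $J\ne\emptyset$, both functions have the single minimizer $y_{\max J}$. If $J=\emptyset$, their sets of minimizers are $C$ and $C'$. So $Z$ has at most $k$ minimizers, and
$$\mathbb P(\operatorname{Argmin}(Z')\supseteq W)>\mathbb P(\operatorname{Argmin}(Z)\supseteq W).$$
The family $\{F:F\supseteq W\}=\bigcap_{w\in W}\mathcal H(\{w\})$ is $\tau_{uF}$-closed. It therefore remains to prove that $Z\sim_{m+1}Z'$.

Let $O:=\bigcap_{j\le m+1}\{I_{B_j}>t_j\}$, and put $U_t:=\bigcup\{B_j:t_j\ge t\}$. Since $U_0\subseteq U_{-l}$, we have $f_{F,J}\in O$ if and only if $F\cap U_0=\emptyset$ and $y_l\notin U_{-l}$ for all $l\in J$. Summing over $J$ with the signs $(-1)^{|J|}$ gives
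$$\mathbb P(Z\in O)-\mathbb P(Z'\in O)=2^{-L}\prod_{l=1}^L1\{y_l\in U_{-l}\}\cdot\big[\mathbb P(C\cap U_0=\emptyset)-\mathbb P(C'\cap U_0=\emptyset)\big].$$
If some $t_j$ is negative, then $U_0$ is a union of at most $m$ balls and the bracket vanishes. Otherwise $U_{-l}=U_0$ for all $l$. The product is then zero unless $Y\subseteq U_0$, and in that case both probabilities in the bracket are zero. ∎

The examples below adapt the standard parity construction of dependent random bits whose proper subfamilies are independent.

**Theorem 6.** *Let $k\ge1$.*

1. *If $E=\mathbb R^d$ with the maximum norm and $d\ge2$, then $m_k^{\rm set}=k$ and $m_k^{\rm arg}=k+1$.*
2. *If $E=\mathbb R^d$ with any norm and $d\ge1$, then $m_k^{\rm set}\ge\lfloor k/2\rfloor+1$ and $m_k^{\rm arg}\ge\lfloor k/2\rfloor+2$. Equality holds for $d=1$.*

*In particular, $m_1^{\rm arg}=2$ and $m_2^{\rm arg}=3$ for every norm.*

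*Proof.* The upper bounds were proved in Sections 2 and 3.

(1) For $1\le i\le k$ let
$$u_i:=(3i,2i,0,\dots,0),\qquad v_i:=(3i,2i+1,0,\dots,0).$$
Say that a set *splits* $i$ if it contains exactly one of $u_i,v_i$.

A cube splits at most one index. Indeed, suppose that a cube of side length $\ell$ splits $i<j$. The first coordinate shows that $\ell\ge3(j-i)$. The projection of the cube to the second coordinate is an interval containing exactly one of $2i,2i+1$ and exactly one of $2j,2j+1$. So this interval lies in $(2i,2j+1)$, and $\ell<2(j-i)+1\le3(j-i)$, a contradiction.

Among the sets containing one point from each pair, let $C'$ be uniformly distributed on those with an even number of $v$'s, and $C$ on those with an odd number. Then
$$\mathbb P(C'\cap U=\emptyset)-\mathbb P(C\cap U=\emptyset)=2^{1-k}\prod_{i=1}^k\big(1\{u_i\notin U\}-1\{v_i\notin U\}\big).$$
If $U$ is a union of $k-1$ cubes, some index is split by none of them, and its factor vanishes. Apply Proposition 5 with $m=k-1$ and $W=\{u_1,\dots,u_k\}$.

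(2) For $k=1$ apply Proposition 5 with $m=0$ to two distinct deterministic singletons. For $k\ge2$ put $m:=\lfloor k/2\rfloor$, and let $Y$ consist of distinct points $z_0,\dots,z_{2m}$ lying in this order on a line.

Obtain $C$ from $Y$ by deleting a uniformly chosen subset of $\{z_0,z_2,\dots,z_{2m}\}$ of odd size. Obtain $C'$ in the same way with even size. Then $|C|\le2m\le k$ and
$$\mathbb P(C'\cap U=\emptyset)-\mathbb P(C\cap U=\emptyset)=2^{-m}\prod_{i=1}^m1\{z_{2i-1}\notin U\}\prod_{i=0}^m\big(1\{z_{2i}\notin U\}-1\big).$$
This is non-zero only if $U$ contains all $m+1$ points of even index and no point of odd index. A union of $m$ convex sets cannot do that. Apply Proposition 5 with $W=Y$. ∎

**Remark 1.** For every $m$ we have obtained normal integrands $Z\sim_mZ'$ on $\mathbb R$ with different distributions. Give both of them, at one new point, a fixed value below all their other values. They then have a unique minimizer, and still $Z\sim_mZ'$. The sequence $Z,Z',Z,Z',\dots$ satisfies (I$_m$) but does not epi-converge in distribution.

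The proof of part (1) relies on the flat faces of a cube. For Euclidean balls we compare the $kd$ coordinates of $k$ points with the $m(d+1)$ parameters of $m$ balls.

**Theorem 7.** *If $E=\mathbb R^d$ with the Euclidean norm, then $m_k^{\rm set}$ and $m_k^{\rm arg}$ are at least $kd/(d+1)$. In particular, for $d\ge k$ we have $m_k^{\rm set}=k$ and $m_k^{\rm arg}\in\{k,k+1\}$.*

*Proof.* Let $m\ge1$ satisfy $m(d+1)<kd$. For $x=(x_1,\dots,x_k)\in\mathbb R^{kd}$ and $t=(c_1,\theta_1,\dots,c_m,\theta_m)\in\mathbb R^{m(d+1)}$ put
$$q(x,t):=\prod_{i=1}^k\prod_{j=1}^m\big(|x_i-c_j|^2-\theta_j\big).$$
Let $V_t$ be the set of $x$ at which all factors are positive. It is a union of connected components of $\{q(\cdot,t)\ne0\}$.

Let $G$ be a product of $k$ disjoint non-empty open subsets of $\mathbb R^d$. Lemma 3 in the appendix provides a non-zero $h\in C_c^\infty(G)$ with $\int_{V_t}h=0$ for all $t$. Taking all $\theta_j<0$ shows that $\int h=0$.

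Normalise the positive and negative parts of $h$ to probability densities, and map them forward by $x\mapsto\{x_1,\dots,x_k\}$. This map is injective on $G$. So we obtain random sets $C,C'$ with exactly $k$ points and different distributions.

For positive $\theta_j$, the set $V_t$ consists of the configurations that miss $\bigcup_j\overline B(c_j,\sqrt{\theta_j})$. Hence $C\sim_mC'$. This gives $m_k^{\rm set}>m$, and ($*$) gives $m_k^{\rm arg}>m$. Finally, $kd/(d+1)>k-1$ when $d\ge k$. ∎

In the Euclidean case with $d\ge2$ and $k\ge3$, we do not know the exact value of $m_k^{\rm arg}$. Nor do we know $m_k^{\rm set}$ for $2\le d<k$.

**Remark 2.** The doubling assumption cannot be dropped. Davies [5] constructed a compact metric space with two distinct probability measures $\mu,\nu$ which agree on all closed balls. Scale it to diameter at most $1$, and let $E$ consist of $k$ copies at mutual distance $2$.

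Among $2k-1$ balls, either one equals $E$ or some copy is met by at most one of them. So the normalised positive and negative parts of $(\mu-\nu)^{\otimes k}$ define random sets $C\sim_{2k-1}C'$ with one point in each copy and different distributions. Hence $m_k^{\rm set}\ge2k$ and, by ($*$), $m_k^{\rm arg}\ge2k$.

## 5 Convex solution sets and perturbed integrands

Convexity cannot replace the bound on the number of minimizers.

**Proposition 8.** *Let $E=\mathbb R^d$ with any norm and $d\ge2$. For every $m$ there are convex normal integrands $Z_\alpha,Z$ with non-empty compact solution sets such that* (I$_m$) *holds, but $\operatorname{Argmin}(Z_\alpha)$ does not converge in distribution to $\operatorname{Argmin}(Z)$ in $(\mathcal F,\tau_{uF})$.*

*Proof.* Let $\Delta$ be the Euclidean unit ball. Choose open half-spaces $H_0,\dots,H_m$ not containing $0$ such that the caps $\Delta\cap H_i$ are non-empty and disjoint. For $J\subseteq\{0,\dots,m\}$ the set $\Delta_J:=\Delta\setminus\bigcup_{i\in J}H_i$ is compact, convex and non-empty.

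For a ball $B$ the set $B\cap\Delta$ is connected. So $B$ misses $\Delta_J$ if and only if $B\cap\Delta$ is empty or lies in a single cap with index in $J$. Whether $m$ given balls miss $\Delta_J$ therefore depends on at most $m$ of the indicators $1\{i\in J\}$.

Any $m$ of these indicators have the same joint distribution whether $J$ is uniform on the sets of even size or on the sets of odd size. Apply ($*$) to the two resulting random sets. ∎

The full criterion is also needed if the solutions are to converge after every continuous perturbation. Solution sets are unchanged by additive constants, so we normalise the infima.

**Theorem 9.** *Let $E$ be arbitrary. Suppose that $I_E(Z_\alpha)=I_E(Z)=0$ almost surely and that $\epsilon_\alpha\to0$ in probability. For every bounded continuous $g:E\to\mathbb R$ let $(\xi_\alpha^g)$ be an asymptotically tight net of measurable selections of $A(Z_\alpha+g,\epsilon_\alpha)$. Then the following are equivalent:*

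1. *$Z_\alpha\xrightarrow{\mathcal D}Z$ in $(S,\tau_e)$.*
2. *$\xi_\alpha^g\xrightarrow{\mathcal D}\operatorname{Argmin}(Z+g)$ for every bounded continuous $g$.*

*Proof.* The map $f\mapsto f+g$ is continuous on $S$. So (1) implies (2) by (F2) and (F3).

Assume (2) and pass to a subnet with $Z_\alpha\xrightarrow{\mathcal D}Z'$. We must show that $Z'\overset{\mathcal D}=Z$. Since $\{I_E\ge0\}$ is closed, $Z'\ge0$ almost surely. Given $\eta>0$, tightness of $(\xi^0_\alpha)$ yields a compact $K$ with $\liminf_\alpha\mathbb P(I_K(Z_\alpha)\le\eta)\ge1-\eta$. Hence $\mathbb P(I_K(Z')\le\eta)\ge1-\eta$, and so $I_E(Z')=0$ almost surely. By the first part of the proof, (2) holds along the subnet with $Z'$ in place of $Z$ as well.

Fix $g$. For $Y\in\{Z,Z'\}$ the function $\psi_Y(t):=I_E(Y+tg)$ is concave, has Lipschitz constant $\|g\|_\infty$ and vanishes at $0$. By Fubini's theorem, for almost every $t$ both functions are almost surely differentiable at $t$.

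Fix such a $t$. If $x\in\operatorname{Argmin}(Y+tg)$, then $\psi_Y(u)\le\psi_Y(t)+(u-t)g(x)$ for all $u$, whence $g(x)=\psi_Y'(t)$. Therefore, for every closed $H\subseteq\mathbb R$,
$$\limsup_\alpha\mathbb P\big(g(\xi_\alpha^{tg})\in H\big)\le\mathbb P\big(\psi_Y'(t)\in H\big).$$
So $g(\xi_\alpha^{tg})$ converges in distribution to both $\psi_Z'(t)$ and $\psi_{Z'}'(t)$, and these have the same mean. Integrating over $t\in[0,1]$ gives
$$\mathbb E\,I_E(Z+g)=\mathbb E\,I_E(Z'+g).$$

Apply this to $\min(s,g)$ for $s\in\mathbb R$, and note that $I_E(Y+\min(s,g))=\min(s,I_E(Y+g))$. The means $\mathbb E\min(s,X)$ determine the distribution of a bounded variable $X$. Thus $I_E(Z+g)\overset{\mathcal D}=I_E(Z'+g)$. With $g=-u$ we obtain $\mathbb P(Z\ge u)=\mathbb P(Z'\ge u)$ for all bounded continuous $u$.

The sets $\{f\ge u\}$ form a $\pi$-system. They generate the Borel $\sigma$-algebra of $\{f\in S:f\ge0\}$, because on this space
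$$\{I_K>t\}=\bigcup_{n\ge1}\big\{f\ge(t+1/n)\,(1-n\rho(\cdot,K))^+\big\}$$
for $t\ge0$ and non-empty compact $K$. Hence $Z'\overset{\mathcal D}=Z$. ∎

Theorem 9 is a converse to the selection theorem in [8, Theorem 7]. For finite $E$, the relation between $\psi_Y'$ and the minimizers is that of the Williams–Daly–Zachary theorem in discrete choice, see Sørensen and Fosgerau [17].

## 6 Appendix

**Lemma 1.** *If* (I$_m$) *holds and a subnet of $(Z_\alpha)$ converges in distribution to $Z'$ in $(S,\tau_e)$, then $Z'\sim_mZ$. If* (H$_m$) *holds and a subnet of $(C_\alpha)$ converges in distribution to $C'$ in $(\mathcal F,\tau_F)$, then $C'\sim_mC$.*

*Proof.* Let $B_j=\overline B(x_j,r_j)$ be arbitrary balls, let $t_j$ be real, and put $O:=\bigcap_{j\le m}\{I_{B_j}>t_j\}$. Choose $x_{jn}\in E_0$, $r_{jn}\in D$ and $t_{jn}\in r_{jn}+\mathbb Q$ with
$$\rho(x_{jn},x_j)<\tfrac1n,\qquad r_j+\tfrac1n<r_{jn}<r_j+\tfrac2n,\qquad t_j<t_{jn}<t_j+\tfrac1n.$$
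Put
$$O_n:=\bigcap_{j\le m}\{I_{\overline B(x_{jn},r_{jn})}>t_{jn}\},\qquad H_n:=\bigcap_{j\le m}\{I_{B(x_{jn},r_{jn})}\ge t_{jn}\}.$$
Then $O_n$ is open, $H_n$ is closed, and $O_n\subseteq H_n\subseteq O$.

By lower semicontinuity and compactness, $I_{\overline B(x_j,r_j+3/n)}(f)\uparrow I_{B_j}(f)$ for every $f\in S$. So each $f\in O$ lies in $O_n$ for all large $n$. Since $\mathbb P(Z_\alpha\in O_n)\to\mathbb P(Z\in O_n)$, the Portmanteau theorem gives
$$\mathbb P(Z'\in O_n)\le\mathbb P(Z\in O_n)\le\mathbb P(Z'\in H_n)\le\mathbb P(Z'\in O).$$
Letting $n\to\infty$ yields $\mathbb P(Z\in O)=\mathbb P(Z'\in O)$.

For random closed sets the same argument applies, with $O$, $O_n$ and $H_n$ the families of sets missing the three corresponding unions of balls. ∎

The next proof rests on the uniform $L^1$-bound for averaging operators in doubling spaces, see Aldaz [1].

**Lemma 2.** *Let $E$ be doubling and let $\sigma$ be a finite signed Borel measure on $E$. Suppose that there are finite measures $\gamma_r$ with $\gamma_r(E)\to0$ as $r\downarrow0$ such that*
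$$|\sigma(\overline B(x,r))|\le\gamma_r(\overline B(x,r))\quad\text{for all }x\in E,\ 0<r\le1.$$
*Then $\sigma=0$.*

*Proof.* Write $\sigma=h\lambda$ with $\lambda=|\sigma|$ and $|h|=1$. For a finite signed measure $\nu$ and $x$ in the support of $\lambda$, put
$$M_r\nu(x):=\frac{\nu(\overline B(x,r))}{\lambda(\overline B(x,r))}.$$
If $F$ is a closed set of diameter at most $r$, then $F\subseteq\overline B(x,r)$ for all $x\in F$. Hence $\int_F\lambda(\overline B(x,r))^{-1}\lambda(dx)\le1$. Each ball of radius $r$ is covered by $N$ such sets, so by Fubini's theorem
$$\|M_r\nu\|_{L^1(\lambda)}\le\int\!\!\int_{\overline B(y,r)}\frac{\lambda(dx)}{\lambda(\overline B(x,r))}\,|\nu|(dy)\le N|\nu|(E).\tag{4}$$

For bounded continuous $g$, dominated convergence gives $M_r(g\lambda)\to g$ in $L^1(\lambda)$. By (4) and density, $M_r\sigma\to h$ in $L^1(\lambda)$ as well. On the other hand,
$$\|M_r\sigma\|_{L^1(\lambda)}\le\|M_r\gamma_r\|_{L^1(\lambda)}\le N\gamma_r(E)\to0.$$
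Thus $\lambda(E)=\|h\|_{L^1(\lambda)}=0$. ∎

The last lemma uses Bernstein's dimension count and analytic continuation for powers of a polynomial [4]. The count serves to eliminate the parameters, as in Zeilberger [21].

**Lemma 3.** *Let $q(x,t)$ be a real polynomial in $x\in\mathbb R^n$ and $t\in\mathbb R^p$, where $n>p$. Let $G\subseteq\mathbb R^n$ be open and non-empty. Then there is a non-zero $h\in C_c^\infty(G)$ such that $\int_Vh\,dx=0$ for every $t$ and every union $V$ of connected components of $\{x:q(x,t)\ne0\}$.*

*Proof.* Let $\delta\ge1$ bound the degree of $q$. All derivatives below are taken in $x$. On $\{q\ne0\}$ we have, for every multi-index $b$,
$$\partial^b|q|^s=|q|^sq^{-|b|}P_b(s,x,t),\tag{5}$$
where $P_0=1$ and $P_{b+e_i}=(s-|b|)(\partial_iq)P_b+q\,\partial_iP_b$. So $P_b$ is a polynomial of degree at most $\delta|b|$.

Consider the operators
$$\Lambda(s)=\sum_{c+|a|+|b|\le L}\lambda_{cab}\,s^cx^a\partial^b$$
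with real coefficients. They form a vector space of dimension $\binom{L+2n+1}{2n+1}$. By (5), $\Lambda(s)|q|^s=|q|^sq^{-L}R_\Lambda(s,x,t)$, where $R_\Lambda$ depends linearly on $\Lambda$ and is a polynomial of degree at most $(\delta+1)L$.

Such polynomials form a space of dimension $O(L^{n+p+1})$. Since $n>p$, for large $L$ there is a non-zero $\Lambda$ with $R_\Lambda=0$. After dividing by a power of $s$ we may assume that $\Lambda(0)\ne0$. Note that $\Lambda$ does not involve $t$.

The formal adjoint $\Lambda(0)^*$ is a non-zero differential operator with polynomial coefficients. Hence there is a $\varphi\in C_c^\infty(G)$ with $h:=\Lambda(0)^*\varphi\ne0$.

Fix $t$ and $V$. The polynomial $q(\cdot,t)$ vanishes on $\partial V$. So (5) shows that for real $s>L+1$ the function $1_V|q(\cdot,t)|^s$ is of class $C^L$ on $\mathbb R^n$ and is annihilated by $\Lambda(s)$. Integration by parts gives
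$$\Phi(s):=\int_V|q(x,t)|^s\,\big(\Lambda(s)^*\varphi\big)(x)\,dx=0\qquad(s>L+1).$$
Since $\Lambda(s)^*\varphi$ is a polynomial in $s$, this integral defines a holomorphic function on $\operatorname{Re}s>0$. Hence $\Phi(s)=0$ for all $s>0$. Letting $s\downarrow0$, we obtain $\int_Vh\,dx=0$ by dominated convergence. ∎
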